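\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Budget Overruns in Empirical Welfare Maximization:\\
Lower Bounds and the Advantage of Monotone Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When program costs are estimated, Sun (2025) proposes a trade-off rule that
penalizes budget overruns, and asks whether it is minimax rate optimal. I answer
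this question for bounded benefits, bounded nonnegative costs and deterministic
policies. With $n$ observations, a penalty $\lambda\ge1$ and a policy class of VC
dimension $d\ge3$, the rule has worst-case regret of order $\lambda\sqrt{d/n}$ as
long as this quantity is small. The rate is optimal for linear eligibility
scores. For group-specific income thresholds the minimax rate is instead
$\min\{1,\ \lambda\sqrt{d/n},\ (\lambda^2/n)^{1/3}+\sqrt{\lambda d/n}\}$. No class
of dimension $d$ admits a faster rate. The class of policies that respect a
priority order attains it within a factor $\log n$, for every order of width $d$.
I also bound the overrun needed to keep the welfare shortfall below a given
level, sharply for thresholds and linear scores and within a factor $\log^2n$ for
priority orders.
\end{abstract}

\section{Introduction}

A government that uses an experiment to decide who is eligible for a program
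often uses the same experiment to forecast what the program will cost. The policy
that looks best in the sample then tends to be one whose cost was underestimated.
Sun (2025) proves that some overspending has to be accepted: over a rich class of
distributions, no statistical rule both respects the budget and approaches the
best affordable welfare uniformly. She proposes a \emph{trade-off rule}, which
maximizes the sample analog of
\[
\text{welfare}-\lambda\cdot(\text{cost}-\text{budget})_+ ,
\]
and leaves open whether this rule is minimax rate optimal.

Without a budget, the minimax rate of policy learning is $\sqrt{d/n}$, where $d$
is the VC dimension of the policy class and $n$ is the sample size. The costs of
all policies can be estimated simultaneously to the same accuracy. One might
therefore expect $\sqrt{d/n}$ to be the unavoidable overrun, and
$\lambda\sqrt{d/n}$ to be the unavoidable regret. This paper shows that with a
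budget the VC dimension no longer determines either rate. Throughout, policies
are deterministic, benefits and costs are bounded, $\lambda\ge1$, and $d$ lies
between $3$ and a small multiple of $n$. Costs are nonnegative unless I say
otherwise.

First, I give lower bounds that hold for every policy class. To guarantee a
welfare shortfall of at most $\eps$, where $\eps$ is small but exceeds a multiple
of $\sqrt{d/n}$, a rule must accept an overrun of order
\begin{equation}\label{eq:phi}
\phi(\eps)=\sqrt{\frac{\min\{d,1/\eps\}}{n}}+\frac{d}{\eps n}.
\end{equation}
For the penalized objective, every rule has worst-case regret at least of order
\begin{equation}\label{eq:psi}
\psi=\min\left\{1,\ \ \lambda\sqrt{\frac dn},\ \
\Big(\frac{\lambda^2}{n}\Big)^{1/3}+\sqrt{\frac{\lambda d}{n}}\right\}.
\end{equation}

Second, I show that the trade-off rule has worst-case regret of order
$\lambda\sqrt{d/n}$ on every class, as long as this quantity is at most one. In
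that range the rule is rate optimal if $\lambda$ or $d$ is held fixed. It is also
optimal in all three parameters for linear eligibility scores, and for every
class if costs may be negative.

Third, I construct a \emph{trimmed rule} that attains both lower bounds for the
group-specific income thresholds of Sun's Medicaid application. With $d=\sqrt n$
groups, for instance, a small fixed shortfall requires an overrun of order
$n^{-1/2}$, whereas the trade-off rule can overspend by order $n^{-1/4}$. If
moreover $\lambda=n^{1/4}$, the worst-case regret of the trade-off rule does not
vanish, while the minimax regret is of order $n^{-1/8}$.

The improvement does not rely on the population splitting into separate groups.
Up to logarithmic factors it holds for the monotone policies of \emph{any}
priority order, even when withdrawing eligibility from one person forces its
withdrawal from many others. The main technical result, Theorem~\ref{thm:key},
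gives the reason. Either a monotone policy can be made much cheaper by removing a
small share of the population, or its cost is estimated much more precisely than
the VC dimension suggests. On a finite covariate space, monotone classes are the
classes closed under both unions and intersections that contain the two constant
policies. I show that neither closure property suffices alone.

Section 1.1 relates these results to earlier work. Section~\ref{sec:setup} states
the lower bounds, and Sections~\ref{sec:tradeoff} and~\ref{sec:trim} analyze the
two rules. Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\subsection{Literature review}

The closest work is Sun (2025), from which I take the model, the penalized
objective and the trade-off rule. Her Theorem 2.1 rules out a zero overrun but
does not say how large the overrun must be. The proof of her Lemma 4.2, together
with a standard VC inequality, gives the upper bound $\lambda\sqrt{d/n}$. Opocher
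(2026) notes that rate optimality of her rule has not been established. Sakaguchi
(2021) obtains $n^{-1/2}$ upper bounds on regret and budget excess for dynamic
policies. The unconstrained rate is due to Kitagawa and Tetenov (2018); see also
Athey and Wager (2021). Monotone policies are studied by Mbakop and Tabord-Meehan
(2021) and by Kitagawa, Sakaguchi and Tetenov (2021).

Neyman--Pearson classification has a similar structure. Scott and Nowak (2005)
relax the constraint by a VC deviation bound, and Rigollet and Tong (2011) study
exact feasibility under convex losses. Kalan and Kpotufe (2024) characterize
minimax rates for the \emph{objective} when the constraint is known, or when its
slack is large enough for uniform convergence. Their rates also depend on the
structure of the class, but all classes of VC dimension at least three fall on
the same side of their dichotomy. Here the slack is itself the object of study,
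and it can be far below the uniform convergence rate.

In stochastic optimization, Lam and Qian (2019) obtain feasibility guarantees
with little dependence on dimension by validating along a path of candidate
solutions. Their optimality guarantee is relative to that path, whereas mine is
relative to the whole class. Aggarwal (2026) gives lower bounds on the trade-off
between regret and budget violation in online learning with noisy constraints.

Several tools are borrowed. The lower bounds use the usual reduction to testing
over a code (Tsybakov, 2009). Treating large and small items separately is
familiar from knapsack algorithms (Ibarra and Kim, 1975). Lemma~\ref{lem:offset}
is an offset symmetrization argument in the style of Liang, Rakhlin and Sridharan
(2015). The inner approximation in Lemma~\ref{lem:rim} is the output of the
closure algorithm (Helmbold, Sloan and Warmuth, 1990).

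\section{Setup and lower bounds}\label{sec:setup}

\subsection{Motivation and setup}

An individual has benefit $\tau$, cost $C$ and characteristics $X\in\mathcal X$,
with joint distribution $P$. I identify a policy $g\in\G$ with the set of
characteristics that it makes eligible. For a Borel set
$A\subseteq\mathcal X\subseteq\mathbb R^p$, define its welfare, budget and
population share by
\[
W(A)=\E[\tau\mathbf 1\{X\in A\}],\qquad B(A)=\E[C\mathbf 1\{X\in A\}],\qquad
\pi(A)=\Pr\{X\in A\}.
\]
The policymaker observes $n$ independent draws from $P$. The sample analogs are
$\hW$, $\hB$ and $\hpi$, and $\Delta=\hB-B$ is the error in the budget estimate.
A statistical rule $\hg$ may use auxiliary randomness, but it must return a
single policy in $\G$. In particular it cannot ration eligibility by lottery.

The budget is $k\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide
positive constants that depend only on $k$. The same holds for the small constant
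$c_0\le k$ and the large constant $c_1$ below. The following assumption is
maintained unless I say otherwise.

\begin{assumption}\label{as:main}
The distribution $P$ ranges over all distributions with $|\tau|\le1$ and
$0\le C\le1$. The class $\G$ contains the empty policy and has VC dimension $d$,
where $3\le d\le c_0n$. The penalty satisfies $\lambda\ge1$.
\end{assumption}

I take the suprema and selections below to be measurable. This is automatic when
$\mathcal X$ is finite, and no constant depends on the size of $\mathcal X$.

In practice $(\tau,C)$ is replaced by scores from an experiment. Suppose outcomes
and costs are bounded and the propensity score is known and bounded away from
zero and one. Then inverse propensity scores are bounded, have the correct
conditional means, and are nonnegative for costs, so the upper bounds apply after
rescaling. The minimax lower bounds also apply, because such an experiment can be
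simulated from draws of $(\tau,C,X)$. Doubly robust cost scores can be negative
and are not covered by Section~\ref{sec:trim}.

\begin{example}[Group thresholds]\label{ex:group}
Let $x=(j,u)\in\{1,\dots,d\}\times\mathbb R$ record a group and an income. The
policies are $\{(j,u):u\le\beta_j\}$ with $\beta\in[-\infty,\infty]^d$, so any
group can be left out entirely. In Sun's application, groups are defined by the
number of children.
\end{example}

\begin{example}[Monotone policies]\label{ex:mono}
Let $\preceq$ be a reflexive and transitive Borel relation, where $x\preceq y$
means that $x$ must be eligible whenever $y$ is. The class $\G$ consists of all
Borel sets that respect this requirement. Its VC dimension $d$ is the
\emph{width} of the order, the largest number of pairwise incomparable points.
For instance, a household may have priority over every household with weakly
higher income and weakly fewer children. If $\mathcal X$ is finite, any class
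that contains $\emptyset$ and $\mathcal X$ and is closed under unions and
intersections has this form: let $x\preceq y$ when every policy containing $y$
contains $x$.
\end{example}

\begin{example}[Linear scores]\label{ex:lin}
The policies are $\{x\in\mathbb R^{d-1}:\beta_0+\beta'x\ge0\}$.
\end{example}

\subsection{Two criteria for statistical rules}

Let $W^*=\sup\{W(g):g\in\G,\ B(g)\le k\}$ be the best affordable welfare, and let
\[
V(g)=W(g)-\lambda\,(B(g)-k)_+
\]
be the penalized objective. In Sun's notation $\lambda=\overline\lambda/r$.

\begin{defn}
The \emph{worst-case regret} of a rule is
$R(\hg)=\sup_P\E[\sup_{g\in\G}V(g)-V(\hg)]$, and the \emph{minimax regret} is
$R^*=\inf_{\hg}R(\hg)$. A shortfall $\eps$ and an overrun $b$ are \emph{jointly
attainable} if some rule satisfies
\[
\inf_P\ \Pr\{W(\hg)\ge W^*-\eps\ \text{ and }\ B(\hg)\le k+b\}\ge3/4 .
\]
The \emph{necessary overrun} $b^*(\eps)$ is the infimum of such $b\ge0$. All
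statements about $b^*(\eps)$ refer to the range
$c_1\sqrt{d/n}\le\eps\le2^{-10}$.
\end{defn}

The second criterion is a finite-sample counterpart of Sun's requirements of
welfare efficiency and feasibility. It does not involve $\lambda$.

\subsection{Lower bounds for every policy class}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:main}, $b^*(\eps)\gtrsim\phi(\eps)$ and
$R^*\gtrsim\psi$, with $\phi$ and $\psi$ as in \eqref{eq:phi} and \eqref{eq:psi}.
\end{thm}

Except for the regret bound when $\lambda<1/k$, the proof uses only distributions
in which everyone has benefit one, the distribution of $X$ is known, and $C$ is a
binary take-up indicator.

The two terms of $\phi$ have different sources. For the first, consider about
$\min\{d,1/\eps\}$ cells, each too large to be dropped. The budget covers exactly
the cheaper half of them, and the sample does not reveal which half that is. For
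the second, consider about $d$ cells with a take-up rate of order $d/(n\eps^2)$.
Their costs are known only up to a relative error of order $\eps$. Offsetting
that error would mean dropping more than an $\eps$ share of the population.

Table~\ref{tab:rates} shows the three regimes of $\psi$. In the middle regime the
rate does not depend on the dimension.

\begin{table}[h]
\centering
\caption{Order of $\psi$, before truncation at one}\label{tab:rates}
\begin{tabular}{ccc}
\toprule
$d\le(n/\lambda^2)^{1/3}$ & $(n/\lambda^2)^{1/3}\le d\le(\lambda n)^{1/3}$ &
$d\ge(\lambda n)^{1/3}$\\
\midrule
$\lambda\sqrt{d/n}$ & $(\lambda^2/n)^{1/3}$ & $\sqrt{\lambda d/n}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Trade-off rule}\label{sec:tradeoff}

\subsection{Worst-case performance}

The trade-off rule $\hg_{\mathrm{tradeoff}}$ maximizes
$\hW(g)-\lambda(\hB(g)-k)_+$ over $\G$. The sample-analog rule maximizes $\hW(g)$
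subject to $\hB(g)\le k$. The next theorem holds however ties are broken.

\begin{thm}\label{thm:tradeoff}
Under Assumption~\ref{as:main},
\[
\min\{1,\lambda\sqrt{d/n}\}\ \lesssim\ R(\hg_{\mathrm{tradeoff}})\ \lesssim\
\lambda\sqrt{d/n}.
\]
If $d$ exceeds a constant depending only on $k$, there is a distribution under
which the sample-analog rule, and the trade-off rule for every $\lambda$, satisfy
$B(\hg)-k\gtrsim\sqrt{d/n}$ with probability at least $1/2$.
\end{thm}

Raising the penalty thus does not remove the overrun. The penalty acts on the
estimated cost, and the rule keeps selecting policies whose cost is
underestimated.

\subsection{When the rate cannot be improved}

\begin{thm}\label{thm:hard}
In each of the following cases, $R^*\asymp\min\{1,\lambda\sqrt{d/n}\}$ and
$b^*(\eps)\asymp\sqrt{d/n}$.
\begin{enumerate}
\item[(a)] $\G$ is the class of linear scores.
\item[(b)] $\G$ is one of two classes constructed in the proof. Both consist of
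subsets of a finite set $\mathcal X$, contain $\emptyset$ and $\mathcal X$, and
have VC dimension of order $d$. One is closed under unions and the other under
intersections.
\item[(c)] $\G$ is any class in Assumption~\ref{as:main}, and costs may take
values in $[-1,1]$.
\end{enumerate}
\end{thm}

Part (c) is relevant to costs net of fiscal externalities, which motivate Sun's
impossibility result. It shows that the improvement in the next section needs
nonnegative costs.

\section{Trimmed rule}\label{sec:trim}

\subsection{Form of the rule}

Fix a trimming share $\eps\in[0,1]$. For $g\in\G$, collect the policies obtained
from $g$ by removing at most this share of the sample:
\[
\mathcal H(g)=\{h\in\G:\ h\subseteq g,\ \hpi(g\setminus h)\le\eps\}.
\]
Let $t(g)$ minimize $\hB$ over $\mathcal H(g)$. Define the estimated saving from
trimming, and the midpoint of the two estimated costs, by
\[
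S(g)=\hB(g)-\hB(t(g)),\qquad \widetilde B(g)=\hB(g)-\tfrac12S(g).
\]
The trimmed rule selects a policy using the midpoint cost, and then implements
the trimmed version of that policy:
\begin{equation}\label{eq:pen}
\hg_{\mathrm{trim}}=t(\widetilde g),\qquad
\widetilde g\in\arg\max_{g\in\G}\ \hW(g)-\lambda(\widetilde B(g)-k)_+ .
\end{equation}
Its constrained version, with tolerance $z\ge0$, is
\begin{equation}\label{eq:con}
\hg_z=t(\widetilde g),\qquad
\widetilde g\in\arg\max\{\hW(g):\ g\in\G,\ \widetilde B(g)\le k+z\}.
\end{equation}
The maximizers exist because the criteria take finitely many values. For
$\eps=0$ one can take $t(g)=g$, and \eqref{eq:pen} is then the trade-off rule.

The midpoint has two jobs. It should be below the true cost of $g$, so that no
affordable policy is screened out. It should be above the true cost of $t(g)$, so
that the implemented policy is affordable. Both hold up to the error
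\[
Z=\sup_{g\in\G}\ \sup_{h\in\mathcal H(g)}\Big\{|\Delta(h)|-\tfrac12S(g)\Big\}\ \ge0 .
\]
Write $\delta=\sup_{g\in\G}|\hW(g)-W(g)|$.

\begin{lem}\label{lem:det}
For every sample,
$\sup_gV(g)-V(\hg_{\mathrm{trim}})\le\eps+2\delta+2\lambda Z$. If $Z\le z$, then
$W(\hg_z)\ge W^*-\eps-2\delta$ and $B(\hg_z)\le k+2z$.
\end{lem}

\subsection{Optimality for group thresholds and monotone policies}

For any class, $\E Z\lesssim\sqrt{d/n}$. The next theorem replaces this by a term
that is free of $d$ and a term that is linear in $d/n$. From now on let
\[
\ell=1\ \text{ in Example~\ref{ex:group}},\qquad
\ell=\log^2n\ \text{ in Example~\ref{ex:mono}}.
\]

\begin{thm}\label{thm:key}
Suppose Assumption~\ref{as:main} holds and $\G$ is the class of group thresholds
or the class of monotone policies for any order of width $d$. For every
$\eps\in(0,1]$,
\[
\sup_P\ \E Z\ \lesssim\ \frac1{\sqrt{\eps n}}+\frac{\ell d}{\eps n}.
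\]
\end{thm}

For group thresholds the argument is direct. There are few large groups, and the
small groups can be trimmed. A general order has no such decomposition. I instead
approximate $g$ from within by the smallest policy that covers the eligible
members of a random list of individuals. A short list generates few such
approximations, so their costs are estimated well. The approximation tends to
miss those people whose removal would force few other removals. If they account
for much of the cost, Dilworth's theorem yields a trimming with a large saving.
Repeating this over lists of doubling length gives the bound.

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(a)] For group thresholds, $b^*(\eps)\asymp\phi(\eps)$ and $R^*\asymp\psi$.
\item[(b)] For the monotone policies of any order of width $d$,
\begin{gather*}
\phi(\eps)\ \lesssim\ b^*(\eps)\ \lesssim\
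\sqrt{\frac{\min\{d,1/\eps\}}n}+\frac{d\log^2n}{\eps n},\\
\psi\ \lesssim\ R^*\ \lesssim\ \min\left\{1,\ \lambda\sqrt{\frac dn},\
\Big(\frac{\lambda^2}n\Big)^{1/3}+\sqrt{\frac{\lambda d}n}\,\log n\right\}.
\end{gather*}
In particular, $R^*\asymp\psi$ whenever $d\log^2n\le(\lambda n)^{1/3}$.
\end{enumerate}
\end{thm}

The three terms in the regret bound are attained by the empty policy, by the
trade-off rule, and by \eqref{eq:pen} with
$\eps=(\lambda^2/n)^{1/3}+\sqrt{\lambda\ell d/n}$. The choice among them requires
no knowledge of $P$. For group thresholds with $\lambda\sqrt{d/n}\le1$,
Theorems~\ref{thm:tradeoff} and~\ref{thm:upper} give
\[
\frac{R(\hg_{\mathrm{tradeoff}})}{R^*}\ \asymp\
\max\Big\{1,\ \min\big\{\sqrt\lambda,\ (\lambda^2d^3/n)^{1/6}\big\}\Big\}.
\]
The gain therefore requires both a stiff penalty and many groups. With three
groups, as in Sun's application, the trade-off rule is rate optimal in this
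range.

Finally, I state the result on overruns in Sun's asymptotic terms. Consider
classes $\G_n$ of dimension $d_n\to\infty$ with $d_n/n\to0$. Call a sequence
$b_n\ge0$ \emph{sufficient} if some rule satisfies
$\sup_P\Pr\{B(\hg)>k+b_n\}\to0$ and, for every $\eps>0$,
$\sup_P\Pr\{W(\hg)<W^*-\eps\}\to0$.

\begin{cor}\label{cor:asy}
For group thresholds, $b_n$ is sufficient if and only if
$b_n/(n^{-1/2}+d_n/n)\to\infty$. For monotone policies this condition is
necessary, and $b_n/(n^{-1/2}+d_n\log^2n/n)\to\infty$ is enough. For linear
scores, every sufficient sequence satisfies $\liminf b_n/\sqrt{d_n/n}>0$.
\end{cor}

\section{Conclusion}\label{sec:conc}

With bounded nonnegative costs, the overrun that a welfare-efficient rule must
accept depends on the shape of the policy class as well as its dimension. Among
classes of a given VC dimension, linear scores are the hardest and group
thresholds are the easiest, up to constants. Every monotone class is within
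logarithmic factors of the easiest. Sun's trade-off rule has the same worst-case
rate on all of these classes when $\lambda\sqrt{d/n}\le1$, while the trimmed rule
exploits the difference. I do not know whether the logarithmic factors for
general orders can be removed. I have also not addressed sharp constants or the
computation of the trimmed rule.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Aggarwal, V. (2026). Constrained online learning with noisy constraint
values. arXiv:2609.06921.
\item Athey, S. and S. Wager (2021). Policy learning with observational data.
\emph{Econometrica} 89, 133--161.
\item Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics} 51, 161--166.
\item Helmbold, D., R. Sloan and M. K. Warmuth (1990). Learning nested
differences of intersection-closed concept classes. \emph{Machine Learning} 5,
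165--196.
\item Ibarra, O. H. and C. E. Kim (1975). Fast approximation algorithms for the
knapsack and sum of subset problems. \emph{Journal of the ACM} 22, 463--468.
\item Kalan, M. M. and S. Kpotufe (2024). Distribution-free rates in
Neyman--Pearson classification. arXiv:2402.09560.
\item Kitagawa, T., S. Sakaguchi and A. Tetenov (2021). Constrained
classification and policy learning. arXiv:2106.12886.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical
welfare maximization methods for treatment choice. \emph{Econometrica} 86,
591--616.
\item Lam, H. and H. Qian (2019). Combating conservativeness in data-driven
optimization under uncertainty: A solution path approach. arXiv:1909.06477.
\item Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss:
Localization through offset Rademacher complexity. \emph{Conference on Learning
Theory}.
\item Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment
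choice: Penalized welfare maximization. \emph{Econometrica} 89, 825--848.
\item Opocher, G. (2026). Producing policy recommendations: From statistical
decision theory to empirical practice. arXiv:2607.29281.
\item Rigollet, P. and X. Tong (2011). Neyman--Pearson classification, convexity
and stochastic constraints. \emph{Journal of Machine Learning Research} 12,
2831--2855.
\item Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment
rules under policy constraints. arXiv:2106.05031.
\item Scott, C. and R. Nowak (2005). A Neyman--Pearson approach to statistical
learning. \emph{IEEE Transactions on Information Theory} 51, 3806--3819.
\item Sun, L. (2025). Empirical welfare maximization with constraints.
arXiv:2103.15298, version of November 2025; first posted March 2021.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and
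Empirical Processes}. Springer.
\end{description}

\appendix
\section{Proofs of theorems}

The proofs use four auxiliary lemmas from Appendix~\ref{app:aux} and two standard
facts about a class $\mathcal A$ of VC dimension at most $v$, where $v\ge1$.
First, if $|C|\le1$, then
\begin{equation}\label{eq:vc}
\E\sup_{A\in\mathcal A}\Delta(A)^2\lesssim v/n,
\end{equation}
and likewise for $\hW-W$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and
2.14.1). Second, by Sauer's lemma, $\mathcal A$ has at most $(N+1)^v$ distinct
traces on $N$ points, and at most $(eN/v)^v$ if $N\ge v$.

Let $D=\lfloor(d-1)/2\rfloor\ge d/4$. For every $m\le D$, the class $\G$ shatters
some $2m+1$ points, so Lemma~\ref{lem:family} can be applied to it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Overrun.} By Lemma~\ref{lem:family}, $b^*(\eps)\ge b_0$ whenever
$\eps<\eps_0$. First take $q=k$ and $m=\min\{D,\lfloor1/(8\eps)\rfloor\}$. Then
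$\eps_0\ge1/(4m)>\eps$ and $b_0=\sqrt{km/n}/512$, which gives the first term of
$\phi$. Next take $m=D$ and $q=m/(2^{20}n\eps^2)$, so that $\gamma=128\eps$. Here
$q\le k$ because $c_1$ is large, and $m\le nq$ because $\eps\le2^{-10}$. Then
$\eps_0\ge2\eps$ and $b_0=2q\eps\gtrsim d/(\eps n)$.

\emph{Regret when $\lambda<1/k$.} Since $\psi\lesssim\sqrt{d/n}$, the usual
unconstrained bound suffices. Let $C=0$ and let $X$ be uniform on $m=d$ shattered
points. At the $i$th point let $\tau\in\{-1,1\}$ have mean $\gamma\sigma_i$, with
$\gamma=\sqrt{m/n}/8$. The $\chi^2$ divergence from the distribution with mean
zero is $\gamma^2$. Let $\widehat\sigma_i=1$ if $\hg$ contains the $i$th point,
and $\widehat\sigma_i=-1$ otherwise. The regret equals
$\gamma\,d_H(\widehat\sigma,\sigma)/m$, so Lemma~\ref{lem:test} gives
$R^*\ge\gamma/32$. This argument applies to any VC dimension between $1$ and $n$.

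\emph{Regret when $\lambda\ge1/k$.} Apply Lemma~\ref{lem:family} with $q=k$ and
$m=\min\{D,\lceil(n/\lambda^2)^{1/3}\rceil\}$. This gives
\[
R^*\gtrsim\min\{1/m,\ \lambda\sqrt{m/n}\}
\gtrsim\min\{1,\ \lambda\sqrt{d/n},\ (\lambda^2/n)^{1/3}\}.
\]
If $\lambda\ge\sqrt n$, the right side equals one and the proof is complete.
Otherwise apply the lemma again, with $q=1/\lambda$ and
$m=\min\{D,\lfloor n/\lambda\rfloor\}$. Now $\eps_0\ge\lambda b_0=\gamma/64$, so
$R^*\gtrsim\gamma\gtrsim\min\{1,\sqrt{\lambda d/n}\}$. The larger of the two
minima is at least $\psi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The upper bound follows from Lemma~\ref{lem:det} with $\eps=0$ and
\eqref{eq:vc}. For the lower bounds let $q=\min\{k,224^{-2}\}$, take $c_0\le q$,
and set $m=D$ and $b=\sqrt{qm/n}/14$. Then $m\le nq$ and $b\le q/14$.

On $2m+1$ shattered points, use the distribution of $X$ in
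Lemma~\ref{lem:family}, with $\tau=1$ and binary $C$. Let the take-up rate be $q$
at every $x_{i,s}$ and $2(k+b-q/4)$ at $x_0$. Every policy containing $x_0$
satisfies
\begin{equation}\label{eq:line}
B(g)-k=b+q\,(W(g)-3/4).
\end{equation}

Let $N_0$ and $N_{i,s}$ count the observations with $C=1$ at each point. Let
$g^\circ$ contain $x_0$ and, from each pair, exactly one point with the smaller
count. Then $W(g^\circ)=3/4$ and
\[
n\hB(g^\circ)=N_0+\tfrac12\sum_i(N_{i,1}+N_{i,-1})-\tfrac12\sum_i|F_i|,
\qquad F_i=N_{i,1}-N_{i,-1}.
\]
Each $F_i$ is a sum of independent centered variables in $\{-1,0,1\}$, with total
variance $v=nq/(2m)\ge1/2$. Hence $\E F_i^4\le v+3v^2\le5v^2$, and H\"older's
inequality gives $\E|F_i|\ge\sqrt{v/5}$. It follows that
\[
\E\hB(g^\circ)\le k+b-\sqrt{qm/n}/7=k-b .
\]
Replacing one observation changes $\hB(g^\circ)$ by at most $1/n$, so its
variance is at most $1/n$ by the Efron--Stein inequality. Suppose $m\ge784/q$.
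Chebyshev's inequality then gives $\hB(g^\circ)\le k$ with probability at least
$3/4$. Also $\E\delta\le\frac12\sqrt{(2m+1)/n}\le\sqrt{m/n}$, so
$\delta\le4\sqrt{m/n}$ with probability at least $3/4$.

On the intersection of these two events, both rules satisfy
$\hW(\hg)\ge\hW(g^\circ)$. Therefore $W(\hg)\ge3/4-8\sqrt{m/n}>1/2$, and $\hg$
contains $x_0$. By \eqref{eq:line} and the choice of $q$,
\[
B(\hg)-k\ge b-8q\sqrt{m/n}\ge b/2 .
\]
This proves the claim about overruns.

Suppose in addition that $\lambda\ge2/q$ and $\lambda b\ge2/m$. On the same
event, \eqref{eq:line} gives
\[
V(\hg)=3/4-b/q-(\lambda-1/q)(B(\hg)-k)\le3/4-b/q-\lambda b/4 .
\]
Policies containing $x_0$ achieve every welfare level $1/2+j/(4m)$ with
$0\le j\le2m$, and they are affordable when this level is at most $3/4-b/q$. Thus
$\sup_gV(g)\ge3/4-b/q-1/(4m)$. The regret is at least $\lambda b/8$ with
probability at least $1/2$, as required.

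In the remaining cases $d\lesssim1$, or $\lambda\lesssim1$, or
$\lambda\sqrt{d/n}\lesssim1/d$. The last condition implies
$(\lambda\sqrt{d/n})^3\lesssim\lambda^2/n$. In each case
$\psi\gtrsim\min\{1,\lambda\sqrt{d/n}\}$, and Theorem~\ref{thm:lower} gives the
regret bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The proof of Lemma~\ref{lem:det} does not use the sign of $C$. The upper bounds
follow from that lemma with trimming share zero, \eqref{eq:vc} and Markov's
inequality, together with the fact that the empty policy has regret at most one.

For (a) and (b), I check the gap condition of Lemma~\ref{lem:family} with
$m\asymp d$. Taking $q=k$ then gives $b^*(\eps)\gtrsim\sqrt{d/n}$, and
$R^*\gtrsim\min\{1,\lambda\sqrt{d/n}\}$ for $\lambda\ge1/k$. For $\lambda<1/k$,
use the unconstrained bound in the proof of Theorem~\ref{thm:lower}.

(a) Let $m=d-1$ and $x_0=0$, and let $x_{i,s}$ be $s$ times the $i$th unit
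vector. The score with $\beta_0=0$ and $\beta=\sigma$ has trace $g_\sigma$. A
policy containing $x_0$ has $\beta_0\ge0$, so it contains a point of every pair
and has welfare at least $3/4$. Any other policy has welfare at most $1/2$.

(b) Let $m=D$ and let $\mathcal X$ consist of the $2m+1$ points. Take all unions,
or respectively all intersections, of the sets $g_\sigma$ with
$\sigma\in\Sigma$, and add $\emptyset$ and $\mathcal X$. A nonempty union has
welfare at least $3/4$. An intersection of two or more distinct sets $g_\sigma$
contains fewer than $3m/4$ of the points $x_{i,s}$, so its welfare is below
$11/16$. Each class has at least $e^{m/8}$ members on $2m+1$ points, so its VC
dimension is of order $m$ by Sauer's lemma.

(c) Use the same distribution of $X$ on $2m+1$ shattered points, with $m=D$ and
$\gamma=\sqrt{m/n}/8$. At $x_0$ let $\tau=1$ and $C=2k+\gamma/2$. At $x_{i,s}$
let $\tau=0$ and let $C\in\{-1,1\}$ have mean $-\gamma s\sigma_i$. The $\chi^2$
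divergence from the distribution with these means set to zero is $\gamma^2/2$.
Here $W^*=1/2$, and a policy without $x_0$ has welfare zero. A policy with $x_0$
has $B(g)-k=\gamma J/(4m)$, where $J$ counts the points at which it differs from
$g_\sigma$. Decode $\sigma$ as in the proof of Lemma~\ref{lem:family}. By
Lemma~\ref{lem:test}, for some $\sigma$, with probability above $1/4$ the rule
has either shortfall $1/2$ or overrun above $\gamma/32$. Since no policy has
welfare above $W^*$, both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Both $g$ and $t(g)$ belong to $\mathcal H(g)$. The definition of $Z$ and the
bound $|\tau|\le1$ therefore give, for all $g\in\G$,
\[
B(t(g))-Z\le\widetilde B(g)\le B(g)+Z,\qquad W(t(g))\ge\hW(g)-\eps-\delta .
\]
For rule \eqref{eq:pen} and any $g\in\G$,
\begin{align*}
V(t(\widetilde g))
&\ge\hW(\widetilde g)-\lambda(\widetilde B(\widetilde g)-k)_+-\eps-\delta-\lambda Z\\
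&\ge\hW(g)-\lambda(\widetilde B(g)-k)_+-\eps-\delta-\lambda Z
\ \ge\ V(g)-\eps-2\delta-2\lambda Z .
\end{align*}
For rule \eqref{eq:con}, suppose $Z\le z$. Every affordable $g$ has
$\widetilde B(g)\le k+z$, so $\hW(\widetilde g)\ge W^*-\delta$ and
$W(\hg_z)\ge W^*-\eps-2\delta$. Moreover
$B(\hg_z)\le\widetilde B(\widetilde g)+Z\le k+2z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key} for group thresholds]
Call a group small if its population share is at most $\eps/4$, and let $Q$ be
the union of the small groups. There are at most $4/\eps$ other groups, so
\eqref{eq:vc} gives
\[
\E\sup_{h\in\G}|\Delta(h\setminus Q)|\lesssim1/\sqrt{\eps n}.
\]
Put the small groups into bins one at a time, closing a bin once its share
exceeds $\eps/4$. This produces at most $5/\eps$ bins, each of share at most
$\eps/2$. Let $\mathcal E$ be the event that every bin has sample share at most
$\eps$. Summing Chebyshev's inequality over the bins gives
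$\Pr(\mathcal E^c)\le4/(n\eps^2)$. Since $Z\le\sup_h|\Delta(h)|$, the
Cauchy--Schwarz inequality and \eqref{eq:vc} give
$\E[Z\mathbf 1_{\mathcal E^c}]\lesssim\sqrt d/(\eps n)$.

On $\mathcal E$, removing any one bin from $g$ gives a member of
$\mathcal H(g)$. Hence $S(g)\ge(\eps/5)\hB(g\cap Q)$. Let $\mathcal A_j$ be the
nested class of thresholds within group $j$, and let $\Omega$ be as in
Lemma~\ref{lem:offset}. For every policy $h\subseteq g$,
\[
|\Delta(h\cap Q)|\le\frac\eps{10}\hB(h\cap Q)+\sum_{j=1}^d\Omega_{\eps/10}(\mathcal A_j)
\le\frac12S(g)+\sum_{j=1}^d\Omega_{\eps/10}(\mathcal A_j).
\]
The last sum has expectation at most $90d/(\eps n)$. Adding the three bounds
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key} for monotone policies]
Let $\eta=\eps/3$, and let $\rho(g)$ be the population saving defined in
Lemma~\ref{lem:rim}. Steps 1 and 2 construct a random variable $Z_1\ge0$ such
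that
\begin{equation}\label{eq:self}
|\Delta(g)|\le\tfrac15\rho(g)+Z_1\ \text{ for all }g\in\G,\qquad
\E Z_1\lesssim\frac1{\sqrt{\eta n}}+\frac{d\log^2n}{\eta n}.
\end{equation}
Step 3 replaces $\rho$ by $S$.

\emph{Step 1: decomposition.} Draw $Y=(Y_1,Y_2,\dots)$ independently from $\pi$
and independently of the sample. Write $\E_Y$ for the expectation over $Y$ alone.
Let $L=\lceil\log_2(d\log n)\rceil$. For $0\le l\le L$, let
$T_l=2^l\lceil1/\eta\rceil$ and let $g_l=g^{(T_l)}$ be the inner approximation in
Lemma~\ref{lem:rim}. Then $g$ is the disjoint union of $g_0$ and the sets
\[
A_l(g)=g_{l+1}\setminus g_l\quad(0\le l<L),\qquad A_L(g)=g\setminus g_L .
\]
Since $A_l(g)\subseteq g\setminus g_l$ and $\eta T_l\ge2^l$, Lemma~\ref{lem:rim}
gives
\begin{equation}\label{eq:mass}
\E_YB(A_l(g))\le w_l\,\rho(g)+\exp(-2^l),\qquad w_l=1+2^{1-l}d .
\end{equation}

Fix $Y$. The set $g_l$ is determined by which of $Y_1,\dots,Y_{T_l}$ lie in $g$,
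so it takes at most $2^{T_l}$ values as $g$ varies. For $l<L$, the class
$\mathcal A_l=\{A_l(g):g\in\G\}$ likewise has at most $2^{T_{l+1}}$ members. The
class $\mathcal A_L$ has at most $2^{T_L}(n+1)^d$ traces on $n$ points. For every
$l\le L$, the logarithm of the number of traces is thus $\lesssim2^l/\eta$. Put
$\overline\Omega_{l,a}=\E_Y\Omega_a(\mathcal A_l)\ge0$. By \eqref{eq:vc} and
Lemma~\ref{lem:offset}, applied conditionally on $Y$,
\begin{equation}\label{eq:levels}
\E\,\E_Y\sup_g|\Delta(g_0)|\lesssim\frac1{\sqrt{\eta n}},\qquad
\E\,\overline\Omega_{l,a}\lesssim\frac{2^l}{a\eta n}\quad(0<a\le1).
\end{equation}

\emph{Step 2: summation.} For every $g$ and every $a\in(0,1]$,
\[
\E_Y|\Delta(A_l(g))|\le a\,\E_YB(A_l(g))+\overline\Omega_{l,a}.
\]
Define
\[
a_l=\frac1{10(L+1)w_l},\qquad a_l'=\min\Big\{1,\frac{4^l}{\sqrt{\eta n}}\Big\}.
\]
Use $a=a_l$ if the first term on the right of \eqref{eq:mass} is the larger, and
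$a=a_l'$ otherwise. In both cases,
\[
\E_Y|\Delta(A_l(g))|\le\frac{\rho(g)}{5(L+1)}+2a_l'\exp(-2^l)
+\overline\Omega_{l,a_l}+\overline\Omega_{l,a_l'} .
\]
The quantity $\Delta(g)=\Delta(g_0)+\sum_l\Delta(A_l(g))$ does not depend on $Y$.
Averaging over $Y$ therefore gives the first part of \eqref{eq:self}, with
\[
Z_1=\E_Y\sup_g|\Delta(g_0)|+\sum_{l=0}^L
\Big(2a_l'\exp(-2^l)+\overline\Omega_{l,a_l}+\overline\Omega_{l,a_l'}\Big).
\]
The second part follows from \eqref{eq:levels}. Indeed
$\sum_la_l'\exp(-2^l)\lesssim1/\sqrt{\eta n}$, and since $L\lesssim\log n$ and
$2^L\le2d\log n$,
\begin{align*}
\sum_{l=0}^L\frac{2^l}{a_l\eta n}
&=\frac{10(L+1)}{\eta n}\sum_{l=0}^L(2^l+2d)\lesssim\frac{d\log^2n}{\eta n},\\
\sum_{l=0}^L\frac{2^l}{a_l'\eta n}
&\le\sum_{l=0}^L\Big(\frac{2^l}{\eta n}+\frac{2^{-l}}{\sqrt{\eta n}}\Big)
\lesssim\frac{d\log n}{\eta n}+\frac1{\sqrt{\eta n}} .
\end{align*}

\emph{Step 3: from population savings to sample savings.} The class
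$\mathcal D=\{g\setminus h:g,h\in\G\}$ has at most $(n+1)^{2d}$ traces on $n$
points. Let $Z_2=\Omega_{1/4}(\mathcal D)$, and let $Z_3$ be
$\Omega_1(\mathcal D)$ computed with all costs replaced by one. By
Lemma~\ref{lem:offset}, both have expectation $\lesssim d\log n/n$. For all
$A\in\mathcal D$,
\[
|\Delta(A)|\le\tfrac14\hB(A)+Z_2,\qquad\hpi(A)\le2\pi(A)+Z_3 .
\]
Suppose $Z_3\le\eta$. Then every policy $h\subseteq g$ with
$\pi(g\setminus h)\le\eta$ belongs to $\mathcal H(g)$, so
$\rho(g)\le\frac54S(g)+Z_2$. For every $h\in\mathcal H(g)$, \eqref{eq:self} now
gives
\[
|\Delta(h)|\le|\Delta(g)|+|\Delta(g\setminus h)|
\le\tfrac15\rho(g)+Z_1+\tfrac14S(g)+Z_2\le\tfrac12S(g)+Z_1+2Z_2 .
\]
Hence $Z\le Z_1+2Z_2$ on this event. Off the event, $Z\le1$. Markov's inequality
gives $\Pr\{Z_3>\eta\}\lesssim d\log n/(\eta n)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
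The lower bounds are Theorem~\ref{thm:lower}. The empty policy has regret at most
one, and the trade-off rule has regret $\lesssim\lambda\sqrt{d/n}$. Let
$\eps=(\lambda^2/n)^{1/3}+\sqrt{\lambda\ell d/n}$. If $\eps\le1$, then
Lemma~\ref{lem:det}, Theorem~\ref{thm:key} and \eqref{eq:vc} give
\[
R(\hg_{\mathrm{trim}})\lesssim\eps+\sqrt{\frac dn}+\frac\lambda{\sqrt{\eps n}}
+\frac{\lambda\ell d}{\eps n}\lesssim\eps .
\]
This proves the upper bounds on $R^*$.

To bound $b^*(\eps)$, use rule \eqref{eq:con} with trimming share $\eps/2$ and
$z=8\sup_P\E Z$. By Markov's inequality, $\Pr\{Z>z\}\le1/8$. Since
$\eps\ge c_1\sqrt{d/n}$ with $c_1$ large, also $\Pr\{\delta>\eps/4\}\le1/8$. By
Lemma~\ref{lem:det}, $\eps$ and $2z$ are jointly attainable. Finally,
\[
z\lesssim\min\Big\{\sqrt{\frac dn},\ \frac1{\sqrt{\eps n}}+\frac{\ell d}{\eps n}\Big\}
\le\sqrt{\frac{\min\{d,1/\eps\}}n}+\frac{\ell d}{\eps n}.\qedhere
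\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asy}]
Suppose $b_n$ is sufficient and fix $\eps\in(0,2^{-10}]$. For all large $n$,
$b_n\ge b^*(\eps)$ and $d_n\ge1/\eps$. Theorem~\ref{thm:lower} then gives
$b_n\gtrsim\eps^{-1/2}(n^{-1/2}+d_n/n)$. Since $\eps$ is arbitrary, this proves
necessity. For linear scores, use Theorem~\ref{thm:hard}(a) in the same way.

Conversely, let $u_n=n^{-1/2}+\ell d_n/n$ and suppose $b_n/u_n\to\infty$. Use
rule \eqref{eq:con} with trimming share $\eps_n=\sqrt{u_n/b_n}\to0$ and
$z=b_n/2$. Uniformly in $P$, Theorem~\ref{thm:key} gives
$\E Z\lesssim u_n/\eps_n=o(b_n)$, and \eqref{eq:vc} gives $\E\delta\to0$.
Lemma~\ref{lem:det} and Markov's inequality complete the proof.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Lemmas for the lower bounds}

Let $d_H$ denote Hamming distance. For $m\ge1$, let $\Sigma\subseteq\{-1,1\}^m$
be a maximal set whose members are at distance more than $m/4$ from one another.
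The balls of radius $m/4$ around its members cover the cube. By Hoeffding's
inequality each ball holds at most a fraction $e^{-m/8}$ of the cube. Hence
$M=|\Sigma|\ge e^{m/8}$, and in particular $M\ge2$.

\begin{lem}\label{lem:test}
Suppose $n\chi^2(P_\sigma,P_0)\le m/64$ for all $\sigma\in\Sigma$. For any
estimator $\widehat\sigma\in\{-1,1\}^m$ based on $n$ observations, there is
$\sigma\in\Sigma$ such that
$\Pr_\sigma\{d_H(\widehat\sigma,\sigma)>m/8\}>1/4$.
\end{lem}

\begin{proof}
The events $E_\sigma=\{d_H(\widehat\sigma,\sigma)\le m/8\}$ are disjoint. Under
$P_0$, the likelihood ratio of the sample has second moment
$(1+\chi^2)^n\le e^{m/64}\le M^{1/8}$. Two applications of the Cauchy--Schwarz
inequality give
\[
\frac1M\sum_\sigma{\Pr}_\sigma(E_\sigma)
\le\frac{M^{1/16}}M\sum_\sigma\sqrt{{\Pr}_0(E_\sigma)}\le M^{-7/16}<\frac34 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:family}
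Let $X$ equal $x_0$ with probability $1/2$, and each of $2m$ further points
$x_{i,s}$, $1\le i\le m$, $s=\pm1$, with probability $1/(4m)$. Let $\tau=1$.
Suppose that for every $\sigma\in\Sigma$, some policy has trace
$g_\sigma=\{x_0\}\cup\{x_{i,\sigma_i}:i\le m\}$ on these points. For
$q\in[m/n,k]$ put
\[
\gamma=\frac18\sqrt{\frac m{nq}},\qquad
\eps_0=\max\Big\{\frac\gamma{64},\frac1{4m}\Big\},\qquad b_0=\frac{q\gamma}{64}.
\]
For every rule there is a conditional distribution of $C\in\{0,1\}$ under which,
with probability above $1/4$,
\begin{equation}\label{eq:either}
W(\hg)\le W^*-\eps_0\qquad\text{or}\qquad B(\hg)-k>b_0+q\,(W(\hg)-W^*)_+ .
\end{equation}
Consequently $R^*\ge\frac14\min\{\eps_0,\lambda b_0\}$ if $\lambda q\ge1$. If no
policy has welfare in $(11/16,3/4)$ (the gap condition), both conclusions hold
with $\eps_0=1/16$.
\end{lem}

\begin{proof}
Under $P_\sigma$, let the take-up rate be $q(1-\gamma s\sigma_i)$ at $x_{i,s}$
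and $2k-q(1-\gamma)/2$ at $x_0$. These are valid probabilities because
$\gamma\le1/8$. Let $P_0$ have rate $q$ at every $x_{i,s}$ and the same rate as
$P_\sigma$ at $x_0$. Then
\[
\chi^2(P_\sigma,P_0)=\frac{q\gamma^2}{2(1-q)}\le\frac m{64n}.
\]
Suppose $g$ contains $x_0$ and differs from $g_\sigma$ at $J$ of the other
points. Since $W(g_\sigma)=3/4$ and $B(g_\sigma)=k$,
\begin{equation}\label{eq:identity}
B(g)-k=q\,(W(g)-3/4)+\frac{q\gamma J}{4m}.
\end{equation}
Policies without $x_0$ have welfare at most $1/2$. Hence $W^*=3/4$.

Set $\widehat\sigma_i=1$ if $x_{i,1}\in\hg$, and $\widehat\sigma_i=-1$ otherwise.
Then $J\ge d_H(\widehat\sigma,\sigma)$ for $g=\hg$. By Lemma~\ref{lem:test}, for
some $\sigma$ we have $J>m/8$ with probability above $1/4$.

On that event, suppose $W(\hg)>3/4-\eps_0$. Since $\eps_0\le1/4$, the policy
contains $x_0$. Moreover $W(\hg)-3/4\ge-\gamma/64$. This is immediate if
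$\eps_0=\gamma/64$. If $\eps_0=1/(4m)$, the difference is a multiple of $1/(4m)$
and is therefore nonnegative. It is also nonnegative under the gap condition with
$\eps_0=1/16$. Substituting in \eqref{eq:identity} gives the second alternative
in \eqref{eq:either}.

Finally, $\sup_gV(g)\ge W^*$. The first alternative gives regret at least
$\eps_0$. If $\lambda q\ge1$, the second gives regret at least $\lambda b_0$.
\end{proof}

\subsection{Lemmas for the upper bounds}

\begin{lem}\label{lem:offset}
Suppose $0\le C\le1$. For a class $\mathcal A$ of sets and $a\in(0,1]$, let
\[
\Omega_a(\mathcal A)=\sup_{A\in\mathcal A\cup\{\emptyset\}}
\big\{|\Delta(A)|-a\min\{B(A),\hB(A)\}\big\}.
\]
If $\mathcal A\cup\{\emptyset\}$ has at most $N$ traces on any $n$ points, then
$\E\Omega_a(\mathcal A)\le9\log(2N)/(2an)$. If the sets in $\mathcal A$ are
nested, then $\E\Omega_a(\mathcal A)\le9/(an)$.
\end{lem}

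\begin{proof}
Since $\min\{B,\hB\}=(B+\hB-|\Delta|)/2$, the expression in braces is at most
$\frac32|\Delta|-\frac a2(B+\hB)$. By Jensen's inequality, replacing $B$ by its
estimate from an independent second sample can only increase the expected
supremum. Swap corresponding observations of the two samples according to
independent uniform signs $\xi_i$. This leaves the sum of the two estimates
unchanged. With $\theta=2a/3$, the triangle inequality gives
\[
\E\Omega_a(\mathcal A)\le\frac3n\,\E\max_{s=\pm1}\ \sup_A\ U_s(A),\qquad
U_s(A)=\sum_{i:X_i\in A}\Big(s\xi_iC_i-\frac\theta2C_i\Big).
\]
Condition on the sample. Because $C_i^2\le C_i$, each factor
$\exp(\theta s\xi_iC_i-\theta^2C_i/2)$ has mean at most one. Thus
$\E e^{\theta U_s(A)}\le1$, and the maximum of $2N$ such variables $U_s(A)$ has
mean at most $\log(2N)/\theta$.

If the sets are nested, their traces are initial segments of one ordering of the
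sample. Along that ordering, $e^{\theta U_s}$ is a nonnegative supermartingale
starting at one. The maximal inequality gives
$\Pr\{\sup_AU_s(A)>u\}\le e^{-\theta u}$ for each sign $s$. The expected maximum
is therefore at most $2/\theta$.
\end{proof}

\begin{lem}\label{lem:rim}
Suppose $0\le C\le1$. Let $\G$ be the class of monotone policies for an order of
width $d$, and let $\eta\in(0,1]$. For $g\in\G$ and independent draws
$Y_1,\dots,Y_T$ from $\pi$, define
\begin{align*}
\rho(g)&=\sup\{B(g\setminus h):\ h\in\G,\ h\subseteq g,\ \pi(g\setminus h)\le\eta\},\\
g^{(T)}&=\{x:\ x\preceq Y_i\text{ for some }i\le T\text{ with }Y_i\in g\}\ \subseteq g .
\end{align*}
Then
\[
\E_YB(g\setminus g^{(T)})\le\Big(1+\frac{2d}{\eta T}\Big)\rho(g)+e^{-\eta T}.
\]
\end{lem}

\begin{proof}
For $x\in g$, let $f(x)=\pi(\{y\in g:x\preceq y\})$. This is the share of the
population that must lose eligibility if $x$ does. Let
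$\Lambda_u=\{x\in g:f(x)\le u\}$. I first show that
\begin{equation}\label{eq:light}
B(\Lambda_u)\le(1+2du/\eta)\,\rho(g)\qquad\text{for }0<u\le\eta .
\end{equation}

Assume $B(\Lambda_u)>0$. Let $\nu$ be the measure $B$ restricted to $\Lambda_u$
and normalized to have mass one, and let
$j=\lfloor\eta/u\rfloor\ge\eta/(2u)$. Draw $N$ points independently from $\nu$.
Dilworth's (1950) theorem states that a finite partially ordered set of width at
most $d$ can be partitioned into at most $d$ chains. Apply it to the draws,
ordering tied draws by their index. The $j$ longest chains, or all of them if
there are fewer, contain at least a fraction $\min\{1,j/d\}$ of the draws.

Let $U$ be the set of all $y$ such that $x\preceq y$ for the least element $x$ of
one of these chains. Then $h=g\setminus U$ is a policy and
$\pi(g\setminus h)\le ju\le\eta$. Therefore
\[
\rho(g)\ge B(g\cap U)\ge B(\Lambda_u)\,\nu(U).
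\]
The set $U$ contains the selected chains, and its complement is a policy. By
\eqref{eq:vc}, applied to $\nu$ with unit costs, the expectation of $\nu(U)$ is
at least $\min\{1,j/d\}-O(\sqrt{d/N})$. Letting $N\to\infty$ gives
$\rho(g)\ge B(\Lambda_u)\min\{1,j/d\}$, which implies \eqref{eq:light}.

A point $x\in g$ lies outside $g^{(T)}$ with probability
$(1-f(x))^T\le e^{-Tf(x)}$. By Fubini's theorem,
\[
\E_YB(g\setminus g^{(T)})\le\int_ge^{-Tf}\,dB=\int_0^\infty Te^{-Tu}B(\Lambda_u)\,du .
\]
Use \eqref{eq:light} for $u\le\eta$, and $B(\Lambda_u)\le1$ for $u>\eta$.
\end{proof}

\end{document}
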